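# Odd cycles and nearly stable matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang (2022) showed that a many-to-one market, with or without transfers, has a stable matching if its firm-worker hypergraph has no nontrivial odd-length cycle. We bound the instability of markets that do have such cycles. Suppose firms hire teams of bounded size, and let $\nu$ be the fractional packing number of the cycles. Then removing $O(\nu\log\nu\log\log\nu)$ agents leaves a market with a stable matching, and order $\nu\log\nu$ can be necessary. If there are $n$ agents and every such cycle is much longer than $\log n$, a lottery over stable submarkets keeps each agent with probability close to one. For bounded teams, the threshold $\log n$ is sharp. For teams of any size, the same conclusion holds with $\log^2 n$.

## 1 Introduction

A matching between firms and workers is stable if no firm and group of workers would rather leave their partners for each other. Stable matchings exist when firms regard workers as substitutes, both when wages are negotiated (Kelso and Crawford, 1982) and when they are not (Roth and Sotomayor, 1990). They may fail to exist when workers are complements. Huang (2022) traced this failure to the **firm-worker hypergraph**, whose edges join each firm to each team it might employ. In both models, a market without a stable matching contains a cycle with an odd number of edges, each holding exactly two vertices of the cycle. Huang calls these nontrivial odd-length cycles. We call them **odd cycles**.

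This result is silent once the market has a single odd cycle, and a large market can hardly be expected to have none. We ask how much instability odd cycles can cause. Consider $k$ firms and $k$ workers, where $k\ge3$ is odd and indices are taken modulo $k$:

$$f_i:\ \{w_i,w_{i+1}\}\succ\emptyset,\qquad\qquad w_i:\ f_i\succ f_{i-1}. \tag{1.1}$$

In a stable matching, $f_i$ would operate exactly when $f_{i+1}$ does not, which is impossible. Yet if any one agent leaves, the others can be matched stably. Likewise, suppose wages are negotiable, workers care only about wages, and each firm values its team at $2$. There is no stable matching, but a subsidy of $1$ stabilizes a market whose surplus is $k-1$.

In this example odd cycles are few and long. We show that either feature limits instability, in both models.

**Few cycles.** Let $\nu$ be the largest total weight that can be placed on odd cycles so that the cycles through each agent weigh at most one. If team sizes are bounded, it suffices to remove $O(\nu\log\nu\log\log\nu)$ agents. The bound does not depend on the size of the market, and one set of agents works for all preferences with the given hypergraph.

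**Long cycles.** Suppose there are $n$ agents, edges have at most $r$ members, and every odd cycle has length at least a constant times $\varepsilon^{-2}\log(r/\varepsilon)\log n$. Then there is a lottery over stable submarkets that excludes each agent with probability at most $\varepsilon$. With transfers, a subsidy of at most $\varepsilon/(1-\varepsilon)$ times the surplus stabilizes the whole market.

**Sharpness.** With teams of at most six workers, order $\nu\log\nu$ removals can be necessary. Moreover, for every constant $K$, there are arbitrarily large markets whose odd cycles are longer than $K\log n$ and from which a fixed fraction of the agents must be removed.

### 1.1 Related literature

The closest work is Huang (2022), whose two existence theorems are the case $\nu=0$ of our first bound and are used in its proof. They rest on the theory of balanced hypergraphs (Berge, 1970; Fulkerson et al., 1974). Kaneko and Wooders (1982) relate such integrality properties to the core. Csáji (2026) showed that finding a stable matching in a balanced hypergraph is PPAD-complete. Our results concern existence.

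In the roommate problem, Tan (1990) restores stability by removing one agent from each odd party. Our first bound is a counterpart for teams. Other approaches to complementarities use a continuum of agents (Azevedo et al., 2013; Che et al., 2019) or adjust capacities (Nguyen and Vohra, 2018). Our markets are finite, and every agent may be unique. The subsidy we study is the cost of stability of Bachrach et al. (2009). It has been bounded in terms of an interaction graph (Bousquet et al., 2015), and a bound in terms of edge size follows from Füredi et al. (1993). Those bounds do not vanish as odd cycles lengthen.

Our proofs rest on two results about hypergraphs. Proposition 1 is a fractional theorem of Erdős–Pósa type for balancedness. Proposition 2 is an approximate version of the integrality theorem of Fulkerson et al. To our knowledge both are new. For odd cycles in ordinary graphs, results of this kind are due to Garg et al. (1996), Győri et al. (1997) and Reed (1999). Our cycles correspond to *induced* cycles with a parity condition, and induced cycles behave differently. Kim and Kwon (2020) showed that induced cycles of length at least four have the Erdős–Pósa property, whereas those of length at least five do not.

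### 1.2 Short paths and long cycles

In a graph without short odd cycles, every ball of small radius is bipartite, so it is enough to cut the graph into balls. This argument fails for teams. Add to (1.1) a manager whom every firm also needs. The long odd cycle survives and no short one appears, but all agents are now close to each other.

Our first proof shows that such closeness always depends on a few agents. After $O(r^2)$ agents are removed, some two points of a shortest odd cycle are far apart. The idea of first removing vertices with many neighbors on a shortest cycle comes from the recognition of balanced matrices (Conforti and Rao, 1992; Zambelli, 2005). We then apply the region growing of Garg et al. (1996), with the accounting of Seymour (1995).

Our second proof splits a collection of edges in two so that congestion is relieved at every agent, at the cost of a few edges. It combines region growing with an elimination argument in the spirit of the bicoloring proofs of Berge (1970) and Cameron and Edmonds (1990). Repeating the split on independent samples rounds a fractional matching.

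## 2 Matching with transferable utilities

There are finite sets $F$ of firms and $W$ of workers. Let $N=F\cup W$ and $n=|N|$. Firm $f$ has a collection $\mathcal A_f$ of nonempty acceptable sets of workers, and it values $S\in\mathcal A_f$ at $\mathrm v_f(S)$. Worker $w$ values each of her acceptable firms $f$ at $\mathrm v_w(f)$. Being unmatched is worth zero, and utilities are quasilinear in wages.

The firm-worker hypergraph has vertex set $N$ and edges $\{f\}\cup S$ for $S\in\mathcal A_f$. An edge $E=\{f\}\cup S$ is **viable** if every worker in $S$ finds $f$ acceptable. Its value is then $V(E)=\mathrm v_f(S)+\sum_{w\in S}\mathrm v_w(f)$. The **surplus** $\overline V$ is the largest total value of pairwise disjoint viable edges.

A payoff vector $u\in\mathbb R^N_+$ is **unblocked** if $\sum_{a\in E}u(a)\ge V(E)$ for every viable edge $E$. A **stable matching** consists of pairwise disjoint viable edges and an unblocked payoff vector that divides the value of each chosen edge among its members and gives zero to everyone else. The **required subsidy** is the smallest total of an unblocked payoff vector, minus $\overline V$.

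The following definitions apply to any hypergraph on $N$.

**Definition 1.** An **odd cycle** of length $k$, where $k\ge3$ is odd, is a cyclic sequence $(a_1,E_1,\dots,a_k,E_k)$ of distinct agents and distinct edges such that $E_i\cap\{a_1,\dots,a_k\}=\{a_i,a_{i+1}\}$ for all $i$. Its **vertices** are $a_1,\dots,a_k$.

We use three parameters:

- $r\ge2$ is an upper bound on the size of an edge.
- $g$ is the length of a shortest odd cycle, with $g=\infty$ if there is none.
- $\nu$ is the largest total of nonnegative weights on odd cycles such that, for each agent, the cycles having her as a vertex weigh at most one.

By linear programming duality,

$$\nu=\min\Big\{\sum_{a\in N}y(a)\ \Big|\ y\ge0,\text{ and the vertices of each odd cycle have total }y\text{-weight at least }1\Big\}. \tag{2.1}$$

Taking $y\equiv1/g$ gives $\nu\le n/g$. Also, if no more than $k\geq 1$ odd cycles can be chosen with disjoint vertex sets, then $\nu\le2\sqrt{nk}$. To see this, give weight $\sqrt{k/n}$ to every agent, and add $1$ on the vertices of a maximal disjoint family of odd cycles of length at most $\sqrt{n/k}$.

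**Removing** a set $D$ of agents deletes these agents and every edge that contains one of them. We call what remains the market, or the hypergraph, **without $D$**. For $0<\varepsilon<1$, define

$$b(r,\nu)=c\,r^4\,\nu\ln(\nu+3)\ln\ln(\nu+3),\qquad L(r,n,\varepsilon)=\frac{400}{\varepsilon^2}\,\ln\frac{16r}{\varepsilon}\,\ln(n+1),$$

where $c$ is a sufficiently large absolute constant.

**Theorem 1.** Consider a market with transferable utilities whose edges have size at most $r$.

(i) There is a set $D$ of at most $b(r,\nu)$ agents, depending only on the firm-worker hypergraph, such that the market without $D$ has a stable matching.

(ii) If $g\ge L(r,n,\varepsilon)$, there is a random set $D$, containing each agent with probability at most $\varepsilon$, such that the market without $D$ always has a stable matching. Moreover, the required subsidy is at most $\frac{\varepsilon}{1-\varepsilon}\overline V$.

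The theorem follows from two propositions, which we prove in the Appendix.

**Proposition 1.** Every hypergraph with edges of size at most $r$ has a set $D$ of at most $b(r,\nu)$ agents such that the hypergraph without $D$ has no odd cycle.

The packing must be fractional here. There are graphs with no two disjoint odd cycles from which arbitrarily many vertices must be removed to destroy all odd cycles; see Reed (1999).

A **schedule** is a nonnegative vector $x$ indexed by edges with $\sum_{E\ni a}x_E\le1$ for each agent $a$. Agent $a$ is **fully scheduled** if equality holds.

**Proposition 2.** Consider a hypergraph on $n$ agents with edges of size at most $r$ and $g\ge L(r,n,\varepsilon)$. For every schedule $x$, there is a random set of pairwise disjoint edges that contains each edge $E$ with probability exactly $(1-\varepsilon)x_E$.

*Proof of Theorem 1.* Theorem 1 of Huang (2022) states that a market with transferable utilities and no odd cycle has a stable matching. Thus (i) follows from Proposition 1.

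For (ii), let $x$ maximize $\sum_EV(E)x_E$ among schedules supported on viable edges. Let $u$ be an unblocked payoff vector of smallest total. The two problems are dual linear programs. By complementary slackness, $\sum_{a\in E}u(a)=V(E)$ whenever $x_E>0$, and every agent with $u(a)>0$ is fully scheduled.

Draw a set $M$ of edges by Proposition 2. Let $D$ be the set of fully scheduled agents whom $M$ does not cover. Each agent is in $D$ with probability at most $\varepsilon$, and $M$ and $u$ form a stable matching of the market without $D$. The expected value of $M$ is $(1-\varepsilon)\sum_au(a)$, so $\sum_au(a)\le\overline V/(1-\varepsilon)$. ∎

## 3 Discrete matching

Now each worker $w$ has a strict preference $\succ_w$ over the firms and unemployment. Each firm $f$ has a strict preference $\succ_f$ over sets of workers. Let $\mathrm{Ch}_f(S)$ be its favorite subset of $S$. The firm-worker hypergraph has the edges $\{f\}\cup S$ with $S\ne\emptyset$ and $\mathrm{Ch}_f(S)=S$. Viability and the parameters $r,g,\nu$ are defined as before.

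A matching $\mu$ assigns each worker to at most one firm. It is **individually rational** if every employed worker finds her firm acceptable and $\mathrm{Ch}_f(\mu(f))=\mu(f)$ for every firm. A pair $(f,S)$ **blocks** $\mu$ if $S\succ_f\mu(f)$ and $f\succeq_w\mu(w)$ for all $w\in S$. A matching is **stable** if it is individually rational and no pair blocks it.

**Theorem 2.** Consider a discrete matching market whose edges have size at most $r$.

(i) There is a set $D$ of at most $b(r,\nu)$ agents, depending only on the firm-worker hypergraph, such that the market without $D$ has a stable matching.

(ii) If $g\ge L(r,n,\varepsilon)$, there is a random set $D$, containing each agent with probability at most $\varepsilon$, such that the market without $D$ always has a stable matching.

*Proof.* Theorem 2 of Huang (2022) states that a discrete market with no odd cycle has a stable matching. Thus (i) follows from Proposition 1.

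For (ii), let every agent rank her viable edges. A firm uses its own preference. A worker ranks edges by their firms, and ranks edges of the same firm as that firm does. This tie-breaking rule is due to Kominers (2010), and Huang (2023) combined it with Scarf's lemma.

Scarf's lemma, in the form given by Aharoni and Fleiner (2003), provides a schedule $x$ on the viable edges with the following property. Every viable edge $E$ has a fully scheduled member $a_E$ who ranks each of her edges in the support of $x$ at least as high as $E$.

Draw $M$ by Proposition 2, and let $D$ be the set of fully scheduled agents whom $M$ does not cover. Each agent is in $D$ with probability at most $\varepsilon$. The edges of $M$ define an individually rational matching $\mu$ of the market without $D$.

Suppose $(f,S)$ blocks $\mu$ in that market. Then $(f,\mathrm{Ch}_f(S))$ also blocks it, and $E=\{f\}\cup\mathrm{Ch}_f(S)$ is a viable edge disjoint from $D$. Every member of $E$ is either uncovered or ranks $E$ strictly above her edge in $M$. But $a_E\notin D$, so $a_E$ is covered by an edge that she ranks at least as high as $E$. This is a contradiction. ∎

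The next theorem limits how far Theorems 1 and 2 can be improved.

**Theorem 3.** There is an absolute constant $c_0$ with the following property. For every odd positive integer $\ell$ and infinitely many $m$, there are a market with transferable utilities and a discrete market with the same firm-worker hypergraph, such that

$$r=7,\qquad n\le c_0\ell m,\qquad g\ge\frac{\ell}{3}\ln m,\qquad \nu\le\frac{9m}{\ln m}.$$

In each market, at least $m/50$ agents must be removed before a stable matching exists. In the first, the required subsidy is at least $\overline V/(8\ell)$.

Since $\nu\ln(\nu+3)=O(m)$, part (i) of each theorem is sharp for fixed $r\ge7$, up to the factor $\ln\ln(\nu+3)$. For fixed $\ell$ and large $m$, we have $g\ge(\ell/4)\ln n$, while a fraction at least $1/(50c_0\ell)$ of the agents must be removed. So for fixed $r\ge7$, the condition $g/\ln n\to\infty$ makes the excluded fraction vanish, and no condition $g\ge K\ln n$ with constant $K$ does.

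Two gaps remain. We do not know whether the factor $\ln\ln(\nu+3)$ is needed, or whether $\varepsilon^{-2}$ can be replaced by $\varepsilon^{-1}$.

## 4 Application

Huang (2022) excludes odd cycles by assuming that all agents are specialized along one technology roadmap, which is a directed tree. Our theorems apply when specialization holds only locally.

**Definition 2.** A set $A$ of agents is **specialized** if there are a directed tree, a directed path $P^a$ in it for each $a\in A$, and a tree vertex $v(E)$ for each edge $E$ meeting $A$, such that an agent $a\in A$ belongs to $E$ exactly when $v(E)\in P^a$. A path may be a single vertex.

Here $v(E)$ is the technology that $E$ operates, and $P^a$ is the range of technologies in which $a$ engages. The tree may depend on $A$.

**Corollary 1.** Suppose every set of fewer than $K$ agents is specialized. Then $g\ge K$ and $\nu\le n/K$. In particular, part (ii) of Theorems 1 and 2 applies if $K\ge L(r,n,\varepsilon)$.

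*Proof.* Suppose the vertex set of an odd cycle is specialized. Split each tree vertex into an arc, whose tail receives the incoming arcs and whose head emits the outgoing ones. The incidence matrix of the cycle is then a submatrix of the incidence matrix of arcs and directed paths in a directed tree. That matrix is totally unimodular (Schrijver, 1986, Section 19.3). But the incidence matrix of an odd cycle has determinant $\pm2$. ∎

For example, let the roadmap be any directed graph, so that lines of development may separate and later merge. Suppose every agent's path has at most $s$ arcs and the underlying graph has no cycle shorter than $sK$. Then fewer than $K$ of these paths form a forest, which can be completed to a tree, and the corollary applies.

## 5 Appendix

### 5.1 Proof of Proposition 1

We may assume that there is an odd cycle, so $\nu\ge1$. Fix an optimal $y$ in (2.1), and put

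$$\rho=\frac1{3000r^2},\qquad\eta=\frac{\rho}{100}.$$

The **incidence graph** has a node for each agent and for each edge, with a **link** between $a$ and $E$ when $a\in E$. Two nodes are of the same **kind** if both are agents or both are edges. Give every link at agent $a$ the length $y(a)/2$. In this subsection, "length", "shorter" and "distance" refer to these lengths. We write $|Q|$ for the *number of links* of a path or cycle $Q$. Congruences are modulo $4$.

A **hole** is an induced cycle of the incidence graph. Call it **odd** if $|Q|\equiv2$ and **even** if $|Q|\equiv0$. Odd holes correspond exactly to odd cycles of the hypergraph, so each has length at least $1$.

The nodes of any walk contain an induced path with the same ends and no greater length. This is because a chord at agent $a$ replaces a subpath that has a link at $a$.

For a set $Z$ of agents, let $\overline Z$ consist of $Z$ and its neighbors. Removing $Z$ from the hypergraph deletes $\overline Z$ from the incidence graph.

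**Lemma 1.** Let $G$ be an induced subgraph of the incidence graph in which every agent has $y(a)\le2\eta$. Let $C$ be a shortest odd hole of $G$. There is a set $Z$ of at most $40r^2$ agents such that some two nodes of $C$ are at distance greater than $\rho$ in $G_Z=G-(\overline Z\setminus C)$.

*Proof.* Every link has length at most $\eta$, and every hole shorter than $C$ is even. There is no hole with six links, since $6\eta<1$. This implies:

$(*)$ A set of agents in which every two have a common neighbor has at most $r$ members.

Indeed, a larger set has no common neighbor. Take a minimal subset $S$ with no common neighbor. It has three distinct members $a_1,a_2,a_3$. These agents, together with common neighbors of the three sets $S\setminus\{a_i\}$, form a hole with six links.

Start with $Z=\emptyset$. To **clear** an agent means to add her to $Z$. To clear an edge node means to add its neighbors to $Z$. Either operation adds at most $r$ agents and puts the node and all its neighbors in $\overline Z$. Suppose the lemma is false. Then, as long as $|Z|\le40r^2$, any two nodes of $C$ are within distance $\rho$ in $G_Z$.

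A node outside $C$ is **attached** if it has neighbors on $C$, which we call its **feet**. It is **narrow** if its feet lie in an arc of $C$ of length at most $4\eta$, and **wide** otherwise.

*Step 1: an arc free of wide nodes.* Let $u$ be wide. The arc between two consecutive feet forms with $u$ a hole shorter than $C$, so this arc has $\equiv2$ links. Since $|C|\equiv2$, the number of feet of $u$ is odd, and hence at least three.

Let $u,v$ be wide nodes of the same kind with no common foot. Going around $C$, group their feet into **runs**, which are maximal sequences of feet of the same node. Call the arc between two consecutive runs a **gap**. Every gap has an even number of links. If gaps $M,M'$ flank a run of $j$ feet, then together with the run they join consecutive feet of the other node. Hence $|M|+2(j-1)+|M'|\equiv2$, that is,

$$|M|+|M'|\equiv2j. \tag{5.1}$$

Some run has odd size, so there are gaps of both residues $0$ and $2$.

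There are also two *disjoint* gaps of different residues. Two gaps meet only if they flank a run with one foot, so a gap meets at most two others. If every gap of residue $0$ met every gap of residue $2$, there would be either two gaps and a node with one foot, or four gaps and two feet for each node. Both are impossible.

These two disjoint gaps form an odd hole with $u$ and $v$. It is not shorter than $C$. So the two remaining arcs of $C$, which contain all feet of $u$ and $v$, have total length at most $4\eta$. Each contains a foot of $u$, because $u$ is wide. Consequently, for a fixed $u$, the feet of all such nodes $v$ lie in two arcs of length at most $12\eta$.

Clear a maximal set of wide agents in which every two have a common foot. By $(*)$, it has at most $r$ members. Clear also one wide edge node, if there is one. Now $|Z|\le2r$. Every wide node in $G_Z$ has no common foot with some cleared wide node of its kind. So the feet of the wide nodes in $G_Z$ lie in at most $2r+2\le3r$ arcs of length at most $12\eta$. Hence some arc $J$ of $C$, of length at least $1/(3r)-14\eta\ge1/(4r)$, contains none of these feet.

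*Step 2: paths leaving the arc.* Choose $12r+2$ nodes $d_i$ of $J$, called **sites**, that are at least $50\rho$ along $C$ from each other and from the ends of $J$. The choice of $\rho$ makes this possible.

Call a node **marked** if it is on $C$ or attached. For a marked node $v$, let $\delta_i(v)$ be the distance along $C$ from $d_i$ to $v$, or to the nearest foot of $v$ if $v$ is attached. An attached node of $G_Z$ with $\delta_i<50\rho$ is narrow.

A **leg** at site $i$ is an induced path outside $C$ whose only attached nodes are its ends, a **tail** $t$ and a **head** $h$, where

$$\delta_i(t)\le8\rho,\qquad\delta_i(h)\ge\delta_i(t)+6\rho. \tag{5.2}$$

If two consecutive marked nodes on an induced path of $G_Z$ satisfy (5.2), the subpath between them is a leg. For if either node were on $C$, they would be adjacent, and then $\delta_i(h)\le\delta_i(t)+4\eta$.

We claim that, of any two sites $i$ and $j$, one has a leg of length at most $\rho$ in $G_Z$. Suppose not. Take an induced path of length at most $\rho$ from $d_i$ to $d_j$ in $G_Z$. Let $Q_i$ be its part from $d_i$ to the first marked node with $\delta_i>2\rho$. As there is no leg, all marked nodes of $Q_i$ have $\delta_i<8\rho$. Define $Q_j$ in the same way from the other end. Its marked nodes have $\delta_i>40\rho$. So $Q_i$ and $Q_j$ are disjoint. No link joins them, since such a link would be a leg.

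Let $I_i$ be the arc of nodes within $10\rho$ of $d_i$ along $C$. The nodes of $Q_i$ on $C$, and the feet of its other nodes, lie in the interior of $I_i$. Using $Q_i$ and at most one more link, we can bypass a part of $I_i$ longer than $2\rho$. So $I_i\cup Q_i$ contains an induced path $R_i$ that joins the ends of $I_i$ and is shorter than $I_i$.

Replacing $I_i$ by $R_i$ turns $C$ into a shorter hole. Hence $|R_i|-|I_i|\equiv2$. The same holds for $j$. Making both replacements gives an odd hole shorter than $C$. This contradiction proves the claim.

While at least two sites are unused, take a leg of length at most $\rho$ at an unused site $i$. Let $p$ be its first node, counting from the tail $t$, that has an attached neighbor $h$ in $G_Z$ with $\delta_i(h)\ge\delta_i(t)+6\rho$. Replace the leg by its part from $t$ to $p$, followed by $h$. Then clear $t$, $p$ and $h$.

This produces $12r+1$ legs at different sites, each of length at most $\rho+\eta$. Throughout, $|Z|\le2r+3r(12r+1)\le40r^2$.

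*Step 3: two independent legs.* Every tail $t$ is narrow. Let $T$ be the smallest arc of $J$ containing its feet. Define the **type** of $t$ to be the parity of $|T|/2$ if $t$ is an agent, and the opposite parity otherwise.

At least $3r+1$ legs agree in the type of the tail and the kind of the head. Among these, draw an arrow from site $i$ to site $j\ne i$ if the head of the leg at $i$ has $\delta_j<20\rho$. At most one arrow leaves each site, so the resulting graph is 3-colorable. Hence there are $r+1$ of these legs with no arrows between their sites.

Two of the $r+1$ heads have no common neighbor. If the heads are agents, this follows from $(*)$. If they are edge nodes, it holds because earlier heads were cleared. Call the two legs $P$ and $P'$, where $P$ was chosen first, at site $i$. Use primes for the objects belonging to $P'$.

We show that $P$ and $P'$ are disjoint and that no link joins them. The leg $P'$ avoids $t,p,h$ and their neighbors. Its ends have $\delta_i\ge20\rho$, so by the choice of $p$ they have no neighbors on $P$. It remains to consider the two interiors.

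Suppose the interiors meet or are linked. Then there is an induced path $R$ from $t$ to $t'$, of length less than $3\rho$, whose interior is unattached. Let $A,A'$ be the two arcs of $C$ between $T$ and $T'$. Both are longer than $30\rho$, so each forms with $R$ a hole shorter than $C$. Thus $|A|\equiv|A'|\equiv-|R|-2$, and

$$2\equiv|C|\equiv|T|+|T'|+2|R|.$$

The number $|R|$ is odd exactly when $t$ and $t'$ differ in kind. So $t$ and $t'$ have different types, a contradiction.

*Step 4: a shorter odd hole.* Each foot of a tail is more than $5\rho$ along $C$ from every foot of the other three ends. Every hole used below omits a stretch of $C$ from $T$ or $T'$ to the next such foot, and its links outside $C$ have total length less than $3\rho$. All these holes are therefore shorter than $C$, and so they are even.

The feet of $h$ lie in just one of the arcs $A,A'$. This is clear if $h$ is narrow. If $h$ is wide, it holds because one of the two arcs lies in $J$. Let $H$ be the smallest subarc containing these feet, and define $H'$ likewise. There are three cases.

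*Case 1: $H$ and $H'$ are disjoint, and $T'$ and $H'$ lie in the same arc between $T$ and $H$.* Let $C_1$ be the hole formed by $P$ and that arc. Let $C_2$ be the corresponding hole for $P'$. Making both replacements in $C$ gives a hole with $|C_1|+|C_2|-|C|\equiv2$ links, a contradiction.

*Case 2: $H$ and $H'$ are disjoint, and $T'$ and $H'$ lie in different arcs between $T$ and $H$.* Four arcs of $C$ separate $T,T',H,H'$. Each pair of opposite arcs forms a hole with the two legs. There is no chord between $H$ and $H'$, since the feet of the two heads are of the same kind. Call these holes $C_1,C_2$. Each leg also forms a hole with each of the two arcs between the feet of its tail and those of its head. These four holes have $|C|+|C_1|+|C_2|\equiv2$ links in total, a contradiction.

*Case 3: $H$ and $H'$ intersect.* Say both lie in $A'$. Orient $C$ so that $T,A,T',A'$ occur in this order. List the feet of $h$ and $h'$ along $A'$, and define runs and gaps within this list. There are at least three runs. As in Step 1, consecutive feet of one head are $\equiv2$ links apart.

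Every gap forms a hole with $P$, $P'$ and $A$. So all gaps have the same even residue $\gamma$, where

$$\gamma+|A|+|P|+|P'|+4\equiv0. \tag{5.3}$$

By (5.1), every run other than the first and last has even size.

Suppose the first run consists of $j$ feet of the head $h_1$, and let $h_2$ be the other head. Consider two holes through the leg of $h_2$. Both leave its tail by the last foot and follow $C$ forward to the first listed foot. One continues along $C$ to the first foot of $h_2$, which takes $\equiv2(j-1)+\gamma$ links. The other passes through $h_1$ to the far end of the second gap and follows that gap backward to a foot of $h_2$, which takes $\equiv2+\gamma$ links. Both holes are even, so $j$ is even. Reversing the orientation shows that the last run also has even size.

It follows that $|H'|\equiv2$ and that the first feet of the two heads are $\equiv2+\gamma$ links apart. Let $z$ be the first foot of $h$ and $z'$ the last foot of $h'$. Then $z$ precedes $z'$, and the arc between them has $\equiv2\pm(2+\gamma)\equiv\gamma$ links.

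Form one hole from $P$ and the arc running from $T$ forward to $z$. Form another from $P'$ and the arc running from $z'$ forward to $T'$. Both contain $A$. By (5.3), their total number of links is congruent to

$$|P|+|P'|+4+|A|+|C|-\gamma\equiv2-2\gamma\equiv2.$$

This last contradiction proves the lemma. ∎

*Proof of Proposition 1.* First remove the agents with $y(a)>2\eta$. There are at most $\nu/(2\eta)$ of them. Let $\Lambda=\ln\log_2(6\nu/\rho)$, and for $\rho/6\le Y\le\nu$ define the nonnegative increasing function

$$\Phi(Y)=\frac{6\Lambda}{\rho}\,Y\ln\frac{6Y}{\rho}+40r^2\Big(\frac{6Y}{\rho}-1\Big).$$

We claim that if the agents of an induced subgraph $G$ of the remaining incidence graph have total weight at most $Y$, then $G-\overline D$ has no odd hole for some set $D$ of at most $\Phi(Y)$ agents. This suffices, since $\nu/(2\eta)+\Phi(\nu)\le b(r,\nu)$ when $c$ is large.

We use induction on the number of nodes. We may assume that $G$ has an odd hole and that $Y$ is its exact weight. Take $Z$ and the two distant nodes from Lemma 1.

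Let $d$ denote distance in $G_Z$ from one of the two nodes. To each agent $a$ at finite distance, assign the interval $[d(a)-y(a)/2,\ d(a)+y(a)/2]$. It contains the distances of all her neighbors. Let $\mathrm{vol}(s)$ be the total length of the parts of these intervals lying below $s$.

Since $C\subseteq G_Z$ joins the two nodes, the intervals cover $[0,\rho]$. Thus $\mathrm{vol}(\rho/6)\ge\rho/6$. Agents contributing to $\mathrm{vol}(\rho/3)$ are at distance less than $\rho/2$, so none contributes for both nodes. Choose a node for which $\mathrm{vol}(\rho/3)\le Y/2$.

On $[\rho/6,\rho/3]$, the function $-\ln\ln(Y/\mathrm{vol}(s))$ increases by at most $\Lambda$. So its derivative is at most $6\Lambda/\rho$ at some $s$ that is not an endpoint of any agent's interval. Put $\sigma=\mathrm{vol}(s)$, and let $S$ be the set of agents whose intervals contain $s$. Then

$$|S|=\mathrm{vol}'(s)\le\frac{6\Lambda}{\rho}\,\sigma\ln\frac Y\sigma.$$

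The graph $G_Z-S$ splits into the nodes with $d<s$ and the other nodes, with no links between the two parts. Both parts have fewer nodes than $G$. Their weights are at most $\sigma$ and $Y-\sigma$, and both numbers are at least $\rho/6$. Apply the induction hypothesis to each part, and add $Z\cup S$ to the two resulting sets. The union destroys every odd hole of $G$, and its size is at most

$$40r^2+\frac{6\Lambda}{\rho}\,\sigma\ln\frac Y\sigma+\Phi(\sigma)+\Phi(Y-\sigma)\le\Phi(Y).\qquad∎$$

### 5.2 Proof of Proposition 2

Fix nonnegative weights $\omega$ on the edges. For a multiset $U$ of edges, let $\omega(U)$ be its total weight. Let $d_U(a)$ be the number of its elements that contain agent $a$.

**Lemma 2.** Let $R$ be a positive integer with $2R\le g$, and let $\kappa=\ln(n+1)/R$. Every finite multiset $U$ of edges can be divided into two parts $U_1,U_2$ and a discarded remainder so that $\omega(U_1)+\omega(U_2)\ge e^{-\kappa}\omega(U)$ and, for every agent $a$,

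$$(d_{U_1}(a)-1)^++(d_{U_2}(a)-1)^+\le(d_U(a)-2)^+. \tag{5.4}$$

*Proof.* Define the **score** of $a$ as the number of parts that cover her plus the number of discarded elements that contain her. Then (5.4) says that her score is at least $\min\{2,d_U(a)\}$. We use induction on the size of $U$.

Call two elements adjacent if some agent, a **witness**, belongs to both and to no other element of $U$. Different adjacencies have different witnesses, so a connected set has at most $n+1$ elements. Two copies of one edge can be adjacent only to each other, so a connected set of three or more elements consists of distinct edges.

Let $B_j$ be the set of elements within $j$ steps of a fixed heaviest element. Since $\omega(B_R)\le(n+1)\omega(B_0)$, some $j<R$ satisfies $\omega(B_{j+1})\le e^\kappa\omega(B_j)$. Put the even layers of $B_j$ in $U_1$ and the odd layers in $U_2$. Discard $B_{j+1}\setminus B_j$, and divide $U\setminus B_{j+1}$ by induction. The weight bound follows.

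Adjacent elements of $B_j$ lie in different parts. Otherwise there would be a cycle of adjacencies of odd length at most $2j+1<g$, and its witnesses would make it an odd cycle of the hypergraph.

Suppose $a$ belongs to at least two elements of $B_j$. Take a shortest path in $B_j$ between two distinct elements containing $a$. It has at most $2j$ steps, and its interior elements do not contain $a$. If it had an even number of steps, then $a$ and its witnesses would be the vertices of an odd cycle shorter than $g$. So its ends lie in different parts, and the score of $a$ is at least two.

If $a$ belongs to at least two elements outside $B_{j+1}$, her score is at least two by induction. In the remaining case, she belongs to at most one element of $B_j$ and at most one element outside $B_{j+1}$. Her score could then be too small only if she belonged to one of each and to no element of $B_{j+1}\setminus B_j$. But then her two elements would be adjacent, which is impossible. ∎

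*Proof of Proposition 2.* Let $R=\lfloor L(r,n,\varepsilon)/2\rfloor$, and put

$$T_1=\Big\lceil\frac{160}{\varepsilon}\Big\rceil,\qquad T_2=\Big\lceil\frac{24}{\varepsilon}\ln\frac{16r}{\varepsilon}\Big\rceil,\qquad T=T_1+T_2\le\frac{75}{\varepsilon}\ln\frac{16r}{\varepsilon}.$$

Then $\kappa T\le\varepsilon/2$. Define

$$v_t=\frac{40}{40+\min\{t,T_1\}},\qquad\alpha_t=v_t-v_{t+1}\le\frac{v_t^2}{40}.$$

The final value $v=v_{T_1}$ satisfies $\varepsilon/6\le v\le\varepsilon/4$.

Starting from $X_0=\emptyset$, we construct random multisets $X_t$ as follows.

1. Draw an independent copy $X_t'$ of $X_t$, and apply Lemma 2 to the multiset sum $X_t+X_t'$.
2. Choose one of the two parts by a fair coin, and call it $\widehat X_t$.
3. Add one copy of each edge $E$ independently with probability $\alpha_tx_E$. The result is $X_{t+1}$.

Write $X_t(E)$ for the multiplicity of $E$. By induction, $\mathbb E X_t(E)\le(1-v_t)x_E$. So $X_t$ leaves each agent uncovered with probability at least $v_t$. By Lemma 2,

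$$\mathbb E\,\omega(X_T)\ge e^{-\kappa T}(1-v)\,\omega\cdot x\ge\Big(1-\frac{3\varepsilon}4\Big)\,\omega\cdot x. \tag{5.5}$$

*Measuring congestion.* Fix an edge $E$ and an agent $a\in E$. Let $\phi(d)=2^{(d-1)^+}-1$, and define

$$P_t=\mathbb E\,\phi(d_{X_t}(a)),\qquad Q_t=\mathbb E\big[X_t(E)\,\phi(d_{X_t}(a))\big].$$

Define $\widehat P_t$ and $\widehat Q_t$ in the same way for $\widehat X_t$. We show by induction that

$$P_t\le v_t/4,\qquad Q_t\le2x_E. \tag{5.6}$$

Both inequalities hold at $t=0$. Let $d=d_{X_t}(a)$ and $d'=d_{X'_t}(a)$. The function $2^z-1$ is superadditive for $z\ge0$. So (5.4) bounds the sum of $\phi$ over the two parts by

$$2^{(d+d'-2)^+}-1\le\phi(d)+\phi(d')+\phi(d)\phi(d')-\tfrac12\phi(d)\mathbf 1_{d'=0}-\tfrac12\phi(d')\mathbf 1_{d=0}.$$

Take expectations, first directly and then after multiplying by $X_t(E)+X'_t(E)$. Independence, symmetry and $P_t\le v_t/4$ give

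$$\begin{aligned}\widehat P_t&\le P_t\Big(1+\frac{P_t}2-\frac{v_t}2\Big)\le\Big(1-\frac{3v_t}8\Big)P_t,\\ \widehat Q_t&\le Q_t\Big(1+P_t-\frac{v_t}2\Big)+x_EP_t\le\Big(1-\frac{v_t}4\Big)Q_t+x_EP_t.\end{aligned} \tag{5.7}$$

Let $k$ be the number of edges containing $a$ that are added in the third step. Then $\mathbb E\,2^k\le e^{\alpha_t}\le1+2\alpha_t$, and $1+\phi(d+k)\le2^k(1+\phi(d))$ for every $d$. Hence

$$P_{t+1}\le\widehat P_t+2\alpha_t(1+\widehat P_t)\le\frac{v_t}4-\frac{3v_t^2}{32}+\frac52\alpha_t\le\frac{v_{t+1}}4.$$

The old copies of $E$ contribute at most $(1+2\alpha_t)\widehat Q_t+2\alpha_tx_E$ to $Q_{t+1}$. A new copy contributes at most $\alpha_tx_E\cdot2e^{\alpha_t}(1+\widehat P_t)\le3\alpha_tx_E$. Since $\widehat Q_t\le(2-v_t/4)x_E$, we obtain

$$Q_{t+1}\le\Big(2-\frac{v_t}4+9\alpha_t\Big)x_E\le2x_E.$$

This proves (5.6).

*Removing congestion.* No edges are added after time $T_1$. By (5.6), the quantity $Q_t+8x_EP_t/v$ is at most $4x_E$ at that time. By (5.7), each later round multiplies it by at most $1-v/4$. Therefore

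$$Q_T\le4x_E\,e^{-vT_2/4}\le\frac{\varepsilon x_E}{4r}.$$

Delete from $X_T$ every element containing an agent who is covered at least twice. Such an agent has $\phi\ge1$. Summing over the at most $r$ members of $E$, we see that at most $\varepsilon x_E/4$ copies of $E$ are deleted in expectation. The remaining edges are pairwise disjoint. By (5.5), their expected weight is at least $(1-\varepsilon)\,\omega\cdot x$.

Let $\mathcal P$ be the convex hull of the indicator vectors of sets of pairwise disjoint edges. We have shown that $\max_{z\in\mathcal P}\omega\cdot z\ge(1-\varepsilon)\,\omega\cdot x$ for every $\omega\ge0$. Since $\mathcal P$ is closed downward in the nonnegative orthant, the separating hyperplane theorem gives $(1-\varepsilon)x\in\mathcal P$. ∎

### 5.3 On the sharpness of the bounds

We prove Theorem 3. For infinitely many $m$, there is a 6-regular graph on $m$ vertices with girth at least $\frac23\log_5m\ge\frac13\ln m$ whose adjacency eigenvalues are all at least $-2\sqrt5$ (Lubotzky et al., 1988, the nonbipartite case with $p=5$). Apply the eigenvalue bound to a vector with entries $\pm1$. It shows that, in every two-coloring of the vertices, at least $(6-2\sqrt5)m/4\ge0.38m$ graph edges have ends of the same color.

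*The markets.* Replace each graph edge by a directed path with $\ell$ arcs. The workers are the arcs, so $|W|=3\ell m$. For a vertex $v$ of the subdivided graph, let $S_v$ be the set of arcs at $v$. For each $v$ and each vector $p\in\mathbb Z_+^{S_v}$ with sum $10|S_v|$, create a firm whose only acceptable set is $S_v$. Workers find all these firms acceptable.

In the market with transfers, each firm at $v$ values $S_v$ at $10|S_v|$, and workers care only about wages. In the discrete market, worker $w$ ranks the firms that want her by $p(w)$, with larger values first. She breaks ties in favor of firms at the vertex her arc enters, and otherwise arbitrarily.

Clearly $r=7$ and $n\le c_0\ell m$. A firm lies in only one edge, so all vertices of an odd cycle are workers. Different edges of the cycle contain different pairs of its vertices, so they belong to different vertices $v$. Hence an odd cycle gives a cycle of the same length in the underlying subdivided graph. This yields $g\ge(\ell/3)\ln m$ and $\nu\le|W|/g\le9m/\ln m$.

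*Unemployment.* Given a matching, color each vertex according to whether a firm operates there. If all workers on a subdivided path are employed, the colors alternate along it. Since $\ell$ is odd, its ends then have different colors. So the number $q$ of workers who are not employed, counting any who were removed, satisfies

$$q\ge0.38m. \tag{5.8}$$

*Stability.* Suppose the market without $D$ has a stable matching. For an employed worker $w$, let $u(w)$ be her wage in the first market, and her employer's $p(w)$ in the second. Put $u(w)=0$ for all other workers. In both markets $u\ge0$ and

$$\sum_wu(w)\le10(|W|-q). \tag{5.9}$$

Call $v$ intact if $D$ contains no firm at $v$ and no worker of $S_v$. At most $2|D|$ vertices are not intact. We claim that, for every intact $v$,

$$\sum_{w\in S_v}u(w)\ge\begin{cases}55&\text{if }|S_v|=6,\\ 20&\text{if }|S_v|=2.\end{cases} \tag{5.10}$$

With transfers, some firm at $v$ is idle, and it would block if (5.10) failed.

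In the discrete market, suppose (5.10) fails. Then no firm at $v$ operates. If $|S_v|=6$, some firm at $v$ has $p(w)\ge u(w)+1$ for all six workers, and it blocks. If $|S_v|=2$, some firm at $v$ offers $u(w)$ to the entering arc $w$ and at least $u(w')+1$ to the other arc $w'$. It blocks by the tie-breaking rule. This proves (5.10).

Summing (5.10) over the intact vertices gives

$$2\sum_wu(w)\ge20|W|-5m-120|D|.$$

With (5.8) and (5.9), we obtain $7.6m\le20q\le5m+120|D|$. Hence $|D|\ge m/50$.

Finally, consider an unblocked payoff vector in the whole market with transfers. Add its constraints over one firm at each vertex. Every agent appears at most twice, and the right-hand sides total $20|W|$. So the total payoff is at least $10|W|=30\ell m$. By (5.8), $\overline V\le30\ell m-3.8m$. The required subsidy is therefore at least $3.8m\ge\overline V/(8\ell)$. ∎
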